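\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\title{On the Identifiability of Sparse Non-negative Matrix Factorization with More Topics than Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse non-negative matrix factorization (NMF) combines a Lasso penalty on the topic weights with a normalization constraint on the topics. Geiger and Park showed that, for the Kullback--Leibler divergence, the penalty merely rescales the solution when the topics are $\ell_1$-normalized. Here, we show that under $\ell_p$ normalization with any $1<p\le2$, the same penalty identifies the topics, even when they far outnumber the words of the vocabulary. For incoherent topics and random sparse weights, the generating pair is the unique \emph{global} minimizer of the penalty among all exact factorizations. With $V$ words and $K\ge V$ random topics, each document may mix $V^{1-1/p}$ topics up to factors logarithmic in $K$, and $K$ may be superpolynomial in $V$. Neither anchor words nor pure documents are required. To our knowledge, only local optimality was known for overcomplete $\ell_1$ minimization with normalized columns. Our proof also gives an error bound for the penalized Kullback--Leibler problem with noisy data.
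\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) writes a term-document matrix as $X\approx WH$, where the columns of $W$ are topics and $H$ contains their weights \cite{lee1999}. Sparse NMF adds a Lasso penalty on $H$ and normalizes the columns of $W$ \cite{hoyer2002,eggert2004,leroux2015,marmin2023}. One of its original purposes was to learn \emph{overcomplete} representations, in which the number of topics $K$ exceeds the number of words $V$ \cite{hoyer2002}. In this regime the reconstruction error alone cannot determine the topics, because $X=IX$ is already an exact factorization. Everything depends on which factorization the penalty prefers.

While studying the connection between NMF and latent Dirichlet allocation (LDA), Geiger and Park \cite{geiger2024} found that the answer depends on the normalization. With the Kullback--Leibler (KL) divergence and $\ell_1$-normalized topics, the Lasso changes the solutions only by a scalar. They also pointed out that $\ell_2$ normalization does produce sparse weights in experiments \cite{leplat2020}. This leaves two questions. Which normalizations make the Lasso effective? And when it is effective, are the resulting topics the ones that generated the data?

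The second question is difficult because it concerns all competing factorizations. A competitor can drop some topics, duplicate others, merge topics that occur together, and spend columns on memorizing documents. The existing theory of overcomplete $\ell_1$ minimization with normalized columns only considers a small neighborhood of the true matrix \cite{geng2011,gribonval2015}.

In this paper, we answer both questions for the norms between $\ell_1$ and $\ell_2$. We make the following contributions:
\begin{enumerate}[leftmargin=*]
\item For $1<p\le2$ and arbitrary data, every local minimum of sparse NMF satisfies an explicit lower bound on the extent of the exact zeros in $H$. The bound is proportional to $p-1$ (Lemma~\ref{lem:zeros}).
\item For incoherent topics and documents that mix $s$ random topics, the generating pair is the unique global minimizer of the Lasso penalty among exact factorizations. This is our main result (Theorem~\ref{thm:main}). It requires on the order of $Ks^5\log K$ documents, and it also controls the error when too many topics are fitted.
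\item Random topics, including the Dirichlet topics of LDA, satisfy the assumptions for $s$ up to $V^{1-1/p}/\operatorname{polylog}K$. Thus $p=1$ is the only exponent in $[1,2]$ for which the Lasso cannot identify them (Corollary~\ref{cor:random}).
\item For noisy data and a small positive penalty, every global minimizer of the KL objective is close to the true topics (Corollary~\ref{cor:kl}).
\end{enumerate}

\section{Related work}

\paragraph{Identifiability of NMF.}
The standard guarantees assume separability, that is, anchor words or pure documents \cite{donoho2003,arora2012}, or they combine the sufficiently scattered condition with a volume criterion; see \cite{fu2019} for a survey. The latter results require $X$ to have rank $K$, so that $K\le V$. Overcomplete topic models can be identified from higher-order moments if the topics have structured zeros \cite{anandkumar2015}. Our topics may be strictly positive and linearly dependent, and no document needs to be pure.

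\paragraph{Dictionary learning.}
For signed coefficients and $\ell_2$-normalized columns, Gribonval and Schnass \cite{gribonval2010} proved that a square dictionary is a local minimizer of the $\ell_1$ objective. The closest results to ours are those of Geng, Wang, and Wright \cite{geng2011}, who proved local optimality for incoherent overcomplete dictionaries, and of Gribonval, Jenatton, and Bach \cite{gribonval2015}, who allowed noise. For square dictionaries, the true matrix can be the only sharp local minimizer \cite{wang2020}. Global results have been obtained by changing the objective to include a matrix volume \cite{hu2023,sun2025} or by constraining the number of non-zero coefficients \cite{aharon2006}. There are also combinatorial algorithms that recover overcomplete dictionaries \cite{arora2014,arora2014more}. These works do not determine the global minimizer of the objective used in sparse NMF.

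\paragraph{Proof techniques.}
We start from a dual certificate, as is usual for $\ell_1$ minimization with a known dictionary \cite{fuchs2004}. Lower bounds of the form (G2) below were introduced to dictionary learning in \cite{spielman2012}, and their proof by symmetrization and contraction follows \cite{adamczak2016}. The new part is the comparison with arbitrary competing topics in Appendix~\ref{app:main}.

\section{Preliminaries}

Throughout, $1<p\le2$ unless stated otherwise, $p'=p/(p-1)$, and $\|\cdot\|$ is the $\ell_p$ norm on $\R^V$. We write $\A_p^K$ for the non-negative $V\times K$ matrices with columns of norm one, and $\|H\|_1$ for the sum of the entries of a non-negative matrix $H$.

For a non-negative unit vector $u$, let $\hat u=(u_v^{p-1})_v$. This is the gradient of the norm at $u$, and $\ip{\hat u}{u}=\|\hat u\|_{p'}=1$. The function $\frac12\|\cdot\|^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|$ \cite{ball1994}. Therefore
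\begin{equation}\label{eq:convex}
1-\ip{\hat u}{w}\ \ge\ \frac{p-1}{2}\,\|w-u\|^2\qquad\text{whenever }\|w\|=1 .
\end{equation}

\subsection{Sparse NMF}
For $X\in\R_+^{V\times D}$ and $\lambda>0$, sparse NMF is the problem
\begin{equation}\label{eq:lasso}
\min_{W\in\A_p^K,\ H\in\R_+^{K\times D}}\ \KL(X\,\|\,WH)+\lambda\|H\|_1,
\end{equation}
where $\KL(X\,\|\,Y)=\sum_{v,d}\big(x_{vd}\log(x_{vd}/y_{vd})-x_{vd}+y_{vd}\big)$. Its noiseless counterpart, which does not depend on the reconstruction error, is
\begin{equation}\label{eq:exact}
\min_{W\in\A_p^K,\ H\in\R_+^{K\times D}}\ \|H\|_1\qquad\text{subject to }WH=X.
\end{equation}
For $p=1$, every feasible pair of \eqref{eq:exact} has the same value $\sum_{v,d}x_{vd}$. Moreover, every such pair solves \eqref{eq:lasso} after $H$ is divided by $1+\lambda$ \cite[Lemma 6.1]{geiger2024}.

\subsection{Generative process}
We denote the true topic matrix by $U=(u_1,\dots,u_K)\in\A_p^K$ and the true weights by $G=(g_1,\dots,g_D)$. Fix a constant $\kappa\in(0,1)$ and a distribution on $(0,1]$ for which two independent samples satisfy $\E|g-g'|\ge8\kappa$. Every non-constant distribution qualifies for some $\kappa$. Independently for each document $d$:
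\begin{enumerate}
\item Sample a uniformly random set $S_d$ of $s$ topics.
\item Sample $g_{jd}$ independently from the fixed distribution for $j\in S_d$, and set $g_{jd}=0$ otherwise.
\end{enumerate}
The expected number of documents containing a given topic is $n=Ds/K$.

\subsection{Incoherent topics}
Non-negative topics usually share a large common component, so their inner products are not small. We therefore measure incoherence with the centered vectors
\[
\theta_j=\hat u_j-\frac1K\sum_i\hat u_i,\qquad\text{which satisfy}\qquad \sum_j\theta_j=0,\quad |\ip{\theta_j}{z}|\le2\|z\|.
\]
We call $U$ \emph{$(s,\eps,\kappa)$-incoherent} if the following conditions hold.
\begin{enumerate}[label=(U\arabic*)]
\item There is $\sigma\in[\kappa,1]$ with $|\ip{\theta_i}{u_j}-\sigma 1_{i=j}|\le\eps/s$ for all $i,j$.
\item $\frac1K\sum_i\ip{\theta_i}{z}^2\le(\eps/s)^2\|z\|^2$ for all $z\in\R^V$.
\item For every $z\in\R^V$, at most $\eps\sqrt K/(s\log K)$ indices $i$ satisfy $|\ip{\theta_i}{z}|>\eps\|z\|/\log K$.
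\item $\|Ut\|\le\kappa^{-1}(\|t\|_2+|\one^Tt|)$ for all $t\in\R^K$ with at most $s$ non-zero entries.
\end{enumerate}
For $p=2$, these conditions follow from the familiar bounds on coherence and spectral norm. For every $p$, they hold for random topics. The next lemma is proved in Appendix~\ref{app:topics}.

\begin{lemma}\label{lem:topics}
Fix $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Let $p=2$, $K\ge3$, $\rho\in[0,1)$ and $\kappa\le\min(1-\rho,1/2)$. Suppose that $|\ip{u_i}{u_j}-\rho|\le\chi$ for $i\ne j$ and that $(\theta_1,\dots,\theta_K)$ has spectral norm at most $\chi\sqrt K$. There is $c(\rho,\eps)>0$ such that $U$ is $(s,\eps,\kappa)$-incoherent whenever $s\chi\log^3K\le c(\rho,\eps)$.
\item Let $U$ be obtained by normalizing the columns of a matrix of independent copies of a fixed, non-negative, non-constant random variable with an exponentially decaying tail. Suppose that
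\begin{equation}\label{eq:range}
K\ge V,\qquad 1\le s\le \frac{V^{1-1/p}}{(\log K)^{2p'+4}}.
\end{equation}
If $\kappa$ is small enough in terms of $p$ and this random variable, then $U$ is $(s,\eps,\kappa)$-incoherent with probability tending to one as $V\to\infty$.
\end{enumerate}
\end{lemma}
With Gamma-distributed entries, part (ii) covers topics drawn from a symmetric Dirichlet distribution with any fixed parameter.

\section{Sparsity of local minima}

We first show why the Lasso becomes effective as soon as $p>1$. This requires no assumption on the data.

\begin{lemma}\label{lem:zeros}
Let $(W,H)$ be a local minimum of \eqref{eq:lasso} with finite value. Then for all topics $j\neq k$,
\[
\sum_{d:\,h_{kd}=0}h_{jd}\ \ge\ \frac{p-1}{2}\cdot\frac{\lambda\,\|w_j-w_k\|^2}{\lambda+\|w_k\|_1}\ \sum_d h_{jd}.
\]
\end{lemma}
\begin{proof}
The function $F(W,H)=\KL(X\,\|\,WH)+\lambda\sum_{k,d}\|w_k\|h_{kd}$ is unchanged when the columns of $W$ are normalized and the rows of $H$ are rescaled accordingly, cf.\ \cite[Appendix F]{geiger2024}. Hence $(W,H)$ is a local minimum of $F$ over all non-negative matrices. The derivative of $F$ with respect to $h_{kd}$ is
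\[
z_{kd}=\lambda+\|w_k\|_1-\sum_{v:\,x_{vd}>0}\frac{w_{vk}x_{vd}}{(WH)_{vd}}.
\]
It is at most $\lambda+\|w_k\|_1$, and it vanishes if $h_{kd}>0$. The derivative of $F$ along the feasible direction $w_j\mapsto w_j+tw_k$ is non-negative, which means that $\sum_dh_{jd}z_{kd}\ge\lambda(1-\ip{\hat w_j}{w_k})\sum_dh_{jd}$. The claim follows from \eqref{eq:convex}.
\end{proof}

In words, a definite share of the weight of topic $j$ lies in documents from which topic $k$ is exactly absent. The share grows with the distance between the two topics and with the curvature of the normalization constraint.

\section{Identifiability of the global minimum}

Sparse weights need not be the true weights. Our main result compares the true factorization with every other one. For a topic matrix $W$, let
\[
\dist_j(W)=\min_k\|w_k-u_j\|
\]
be the error with which $W$ recovers topic $j$.

\begin{theorem}\label{thm:main}
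There are constants $\eps_0,c,C>0$, depending only on $p$ and $\kappa$, and for every $0<\eps\le\eps_0$ a constant $C_\eps=C_\eps(p,\kappa)$, with the following property. Let $U$ be $(s,\eps,\kappa)$-incoherent and let $D\ge C_\eps Ks^5\log K$. Then, with probability at least $1-C/K-C\sqrt{K\log K/D}$, both statements below hold.
\begin{enumerate}[label=(\roman*)]
\item For $X=UG$, the pair $(U,G)$ is the unique solution of \eqref{eq:exact}, up to a permutation of the topics.
\item For all $K'\ge K$, $W\in\A_p^{K'}$ and $H\in\R_+^{K'\times D}$,
\begin{equation}\label{eq:main}
\begin{split}
&\|H\|_1-\|G\|_1+Cs\sum_d\|Wh_d-Ug_d\|\\
&\qquad\ge\ cn\sum_{j=1}^K\Big(\dist_j(W)^2+\frac{\eps^{1/4}}{\sqrt s}\dist_j(W)\Big)-C\eps^{1/4}n\,(K'-K).
\end{split}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:documents} and~\ref{app:main}. Its starting point is the vector
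\[
y_d=\frac1K\sum_i\hat u_i+\sum_{j\in S_d}\theta_j,
\]
which has inner product close to one with each topic of document $d$. If all columns of a competitor satisfied $\ip{y_d}{w_k}\le1$, weak duality would essentially prevent it from encoding the document more cheaply. A competitor can violate this condition, however, and it can then save a large part of the cost of the document. We show that a column can interfere seriously with only a few documents, whose number is bounded by a multiple of its \emph{squared distance to the nearest true topic}. We concede the entire cost of those documents. On the remaining ones, the competitor loses more than that for each displaced or missing topic. When $K'=K$, every duplicated or merged column forces some topic to be missing, so the gains can be charged to the losses.

Part (ii) also applies when the number of topics is overestimated. Every exact factorization with $K'$ topics and $\|H\|_1\le\|G\|_1$ satisfies $\sum_j\dist_j(W)^2\le(C/c)\,\eps^{1/4}(K'-K)$.

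\begin{corollary}\label{cor:random}
Let $U$ be random as in Lemma~\ref{lem:topics}(ii), let $G$ be independent of $U$, and let $X=UG$. If \eqref{eq:range} holds and $D\ge Ks^5\log^2K$, then with probability tending to one as $V\to\infty$, the pair $(U,G)$ is the unique solution of \eqref{eq:exact} up to a permutation.
\end{corollary}
\begin{proof}
Fix $\kappa$ small enough for both distributions, and apply Lemma~\ref{lem:topics}(ii) and Theorem~\ref{thm:main} with $\eps=\eps_0$.
\end{proof}

For fixed $s$, the corollary allows $K=\exp(V^{a})$ topics for some $a=a(p)>0$. For the usual choice $p=2$, it allows nearly $\sqrt V$ topics per document. For $p=1$, the same data admit an optimal solution in which every topic is a single word.

\section{Noisy data}

Inequality \eqref{eq:main} does not require the competitor to be exact. It therefore extends to the penalized problem and to arbitrary perturbations of the data.

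\begin{corollary}\label{cor:kl}
Suppose that \eqref{eq:main} holds, and let $N=\max_d\|Ug_d\|_1$. There are $c',C'>0$, depending only on $p,\kappa,\eps$, such that for every $X\in\R_+^{V\times D}$ and $0<\lambda\le c'/s$, every solution $(W,H)$ of \eqref{eq:lasso} satisfies
\[
\frac1K\sum_j\Big(\dist_j(W)^2+\frac{\dist_j(W)}{\sqrt s}\Big)\ \le\ C'\Big(\lambda sN+\frac{\KL(X\,\|\,UG)}{\lambda sD}\Big).
\]
The same holds for every feasible pair whose objective value is at most that of $(U,G)$.
\end{corollary}
\begin{proof}
Let $F=\KL(X\,\|\,WH)$ and $F^*=\KL(X\,\|\,UG)$, which we may assume to be finite. Then $\lambda(\|H\|_1-\|G\|_1)\le F^*-F$. Put $\psi_d=\sum_v\big(\sqrt{(WH)_{vd}}-\sqrt{(UG)_{vd}}\big)^2$. Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we have $\sum_d\psi_d\le2F+2F^*$. The inequality $|y-a|\le2\sqrt a\,|\sqrt y-\sqrt a|+(\sqrt y-\sqrt a)^2$ and Cauchy--Schwarz give
\[
\|Wh_d-Ug_d\|\le\|Wh_d-Ug_d\|_1\le2\sqrt{N\psi_d}+\psi_d .
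\]
If $Cs\lambda\le1/4$, it follows that $Cs\lambda\|Wh_d-Ug_d\|\le\psi_d/2+4C^2s^2\lambda^2N$. Hence $\lambda$ times the left side of \eqref{eq:main} is at most $2F^*+4C^2s^2\lambda^2ND$. Divide by $\lambda nK=\lambda sD$.
\end{proof}

For example, suppose that the entries of $LX$ are Poisson counts with means $L\,(UG)_{vd}$. Then $\E\,\KL(X\,\|\,UG)\le VD/L$. With $\lambda=L^{-1/2}$, the average topic error is of order $L^{-1/2}$ in probability as $L\to\infty$.

\section{Conclusion}

The normalization constraint of sparse NMF decides whether the model is identifiable. With $\ell_1$-normalized topics, the Lasso cannot distinguish between exact factorizations. With any exponent $1<p\le2$, it creates exact zeros on arbitrary data, and on sparse mixtures of incoherent topics its global minimizer is the true factorization, far beyond the rank of the data matrix.

Our results concern the optimization problem and do not show that multiplicative updates reach its global minimum. We also do not claim that the range \eqref{eq:range} or the factor $s^5$ is optimal, and Corollary~\ref{cor:kl} is informative for count data only when the documents are long. Extensions to short documents and to $p>2$ remain open.

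\newpage
\appendix

\section{Properties of random documents}\label{app:documents}

This section collects the properties of $G$ that the proof of Theorem~\ref{thm:main} uses. Here and in Appendix~\ref{app:main}, the constants $c,C$ and those implicit in $\lesssim$ depend only on $p$ and $\kappa$, and $\eps$ is sufficiently small in terms of them. Set
\[
r=\kappa/16,\qquad \tau=(p-1)r^2/4 .
\]
For a document $d$, a topic $j\in S_d$ and $z\in\R^V$, define
\begin{gather*}
e_{jd}=\sum_{i\in S_d\setminus j}\ip{\theta_i}{u_j},\qquad
q_{jd}(z)=\Big(\sum_{i\in S_d\setminus j}\ip{\theta_i}{z}^2\Big)^{1/2}+\Big|\sum_{i\in S_d\setminus j}\ip{\theta_i}{z}\Big|,\\
\tail_d(z)=\min_{j\in S_d}\sum_{i\in S_d\setminus j}|\ip{\theta_i}{z}| .
\end{gather*}
We write $e_d=(e_{jd})_{j\in S_d}$, and $\sum_{d\ni j}$ for a sum over the documents with $j\in S_d$. By (U1), $|e_{jd}|\le\eps$.

\begin{lemma}\label{lem:documents}
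Under the assumptions of Theorem~\ref{thm:main} and with the probability stated there, the following properties hold.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item Every topic $j$ occurs in at most $2n$ documents, $\sum_dg_{jd}\ge\kappa n$, and $\sum_{d\ni j}\|e_d\|_2^2\le n$.
\item $\|G^Tt\|_1\ge\kappa n\|t\|_1/\sqrt s$ for all $t\in\R^K$.
\item $\sum_{d\ni j}q_{jd}(z)^2\le\eps n\|z\|^2/s$ for all $j$ and all $z\in\R^V$.
\item For every unit vector $w$, at most $(\eps n/s)\min_j\|w-u_j\|^2$ documents have $\tail_d(w)>\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $n\ge C_\eps s^6\log K$. Conditions (U1) and (U2) with $z=u_j$ give $s^2/K\lesssim\eps^2$. We use the Chernoff bound in the form
\begin{equation}\label{eq:chernoff}
\Pr(Y\ge t)\le2^{-t/b}\qquad\text{for }t\ge6\,\E Y .
\end{equation}
It holds if $Y$ is a sum of independent variables in $[0,b]$, and also if $Y$ is the sum of a sample without replacement from numbers in $[0,b]$ \cite{hoeffding1963}.

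Condition on $S_d\supseteq I$, where $|I|\le2$. Then $S_d\setminus I$ is a sample without replacement that contains each remaining index with probability at most $s/K$. The variance of a sum over such a sample is at most the expected sum of squares. Since $\sum_i\theta_i=0$, the mean of $\sum_{i\in S_d\setminus I}\ip{\theta_i}{z}$ is at most $4s\|z\|/K$ in absolute value. Thus (U2) gives the conditional bounds
\begin{equation}\label{eq:moments}
\E\sum_{i\in S_d\setminus I}\ip{\theta_i}{z}^2\le\frac{\eps^2}{s}\|z\|^2,\qquad
\E\Big(\sum_{i\in S_d\setminus I}\ip{\theta_i}{z}\Big)^2\lesssim\frac{\eps^2}{s}\|z\|^2 .
\end{equation}

\paragraph{Property (G1).}
The first two quantities have means $n$ and at least $4\kappa n$, so the multiplicative Chernoff bounds apply. By (U1) and \eqref{eq:moments} with $I=\{j,l\}$ and $z=u_l$, we have $\E[e_{ld}^2\mid j,l\in S_d]\lesssim\eps^2/s$. The third quantity therefore has mean $\lesssim\eps^2n$, and its terms are at most $s$. By \eqref{eq:chernoff} and a union bound, (G1) fails with probability $\lesssim1/K$.

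\paragraph{Property (G2).}
Given $S_d$, let $g'_d$ be an independent copy of $g_d$. Khintchine's inequality yields
\[
\E|\ip{g_d}{t}|\ge\tfrac12\E|\ip{g_d-g_d'}{t}|\ge\frac{1}{2\sqrt2}\,\E\Big(\sum_{j\in S_d}(g_{jd}-g'_{jd})^2t_j^2\Big)^{1/2}\ge\frac{2\kappa}{\sqrt s}\sum_{j\in S_d}|t_j| .
\]
Hence $\E\|G^Tt\|_1\ge2\kappa n\|t\|_1/\sqrt s$. With independent random signs $\xi_d$, symmetrization and contraction give
\[
\E\sup_{\|t\|_1\le1}\big|\|G^Tt\|_1-\E\|G^Tt\|_1\big|\le4\,\E\max_j\Big|\sum_d\xi_dg_{jd}\Big|\lesssim\sqrt{n\log K}.
\]
The last step uses the sub-Gaussian maximal inequality given $G$, together with $\E\max_j\#\{d\ni j\}\lesssim n$. By Markov's inequality, (G2) fails with probability $\lesssim\sqrt{s\log K/n}=\sqrt{K\log K/D}$.

\paragraph{A net.}
We use the following bound of Zhang \cite[Theorem 4]{zhang2002}. If $2\le p'<\infty$, $\|\theta_i\|_{p'}\le2$ and $0<t\le1$, then the set $\{(\ip{\theta_i}{z})_{i\le K}:\|z\|\le2\}$ can be covered by $\exp(Ct^{-2}\log(2K/t))$ cubes of side $t$. Take $t=\eps s^{-3/2}$, and choose a point of minimal norm in the preimage of each closed cube. We obtain a set $\mathcal N$ in the ball of radius $2$ such that every $z$ in this ball has a representative $z'\in\mathcal N$ with
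\[
\|z'\|\le\|z\|,\qquad\max_i|\ip{\theta_i}{z-z'}|\le\eps s^{-3/2}.
\]
Put $\ell=\log_2(K^2|\mathcal N|)$. This is at most $s^3\log K$ times a constant depending on $p$ and $\eps$. Choosing $C_\eps$ large, we may assume that $\ell\le\eps^2n/s^3$.

\paragraph{Property (G3).}
For $z'\in\mathcal N$, the sum $\sum_{d\ni j}q_{jd}(z')^2$ has mean $\lesssim\eps^2n/s$ by \eqref{eq:moments}, and its terms are $\lesssim s^2$. By \eqref{eq:chernoff}, with probability at least $1-1/K$, it is $\lesssim\eps^2n/s+s^2\ell\lesssim\eps^2n/s$ for all $j$ and $z'$. A unit vector $z$ and its representative satisfy $q_{jd}(z)\le q_{jd}(z')+2\eps/\sqrt s$. Together with (G1) and homogeneity, this proves (G3).

\paragraph{Property (G4).}
Let $Y_d(j,z)=\sum_{i\in S_d\setminus j}|\ip{\theta_i}{z}|$ if $j\in S_d$, and $Y_d(j,z)=\tail_d(z)$ otherwise. We claim that for $\|z'\|\le2$,
\begin{equation}\label{eq:rare}
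\Pr\big(Y_d(j,z')>\tau/2\big)\lesssim\eps^2\|z'\|^2/K+K^{-3}.
\end{equation}
Put $a_i=|\ip{\theta_i}{z'}|$. By (U2), $(s/K)\sum_ia_i\le2\eps$. The event $j\in S_d$ has probability $s/K$. Given this event, $Y_d(j,z')$ has mean at most $2\eps$ and variance at most $\eps^2\|z'\|^2/s$, so Chebyshev's inequality bounds its contribution as claimed.

It remains to bound $\Pr(\tail_d(z')>\tau/2)$. Call $i$ heavy if $a_i>\tau/(10\log K)$. By \eqref{eq:chernoff}, the indices in $S_d$ that are not heavy contribute more than $\tau/2$ with probability at most $2^{-5\log K}\le K^{-3}$. Otherwise, $\tail_d(z')>\tau/2$ requires two heavy indices in $S_d$. By (U3), this has probability at most
\[
\Big(\frac{\eps\sqrt K}{s\log K}\cdot\frac sK\Big)^2=\frac{\eps^2}{K\log^2K}.
\]
Heavy indices exist only if $\|z'\|\ge\tau/(20\log K)$, which proves \eqref{eq:rare}.

By \eqref{eq:chernoff} and $D/K=n/s$, with probability at least $1-1/K$, all $j$ and $z'\in\mathcal N$ satisfy
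\begin{equation}\label{eq:count}
\#\{d:Y_d(j,z')>\tau/2\}\lesssim\frac ns\big(\eps^2\|z'\|^2+K^{-2}\big)+\ell\lesssim\frac{\eps^2n}{s}\big(\|z'\|^2+s^{-2}\big).
\end{equation}
Now let $w$ be a unit vector, let $u_j$ be a nearest topic, and let $z'$ represent $z=w-u_j$. By (U1),
\[
\tail_d(w)\le\eps+Y_d(j,z)\le2\eps+Y_d(j,z'),\qquad Y_d(j,z)\le2s\|z\| .
\]
Thus $\tail_d(w)>\tau$ forces both $Y_d(j,z')>\tau/2$ and $\|z\|\ge\tau/(4s)$. By \eqref{eq:count}, the number of such documents is $\lesssim\eps^2n\|z\|^2/s$, which proves (G4).
\end{proof}

\section{Comparison with arbitrary factorizations}\label{app:main}

We now prove Theorem~\ref{thm:main}. The argument is deterministic and uses only (U1), (U4) and (G1)--(G4). We first assign the columns of a competitor to the true topics, then bound its cost on a single document, and finally sum over the documents.

\subsection{Assigning columns to topics}
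Fix $W\in\A_p^{K'}$ with $K'\ge K$ and $H\ge0$. Let $\mathcal C_j=\{k:\|w_k-u_j\|\le r\}$ be the cluster of topic $j$. By (U1), $\ip{\theta_j}{u_j}\ge3\kappa/4$ and $\ip{\theta_j}{u_j-u_i}\ge\kappa/2$ for $i\ne j$. Hence $\|u_i-u_j\|\ge\kappa/4$, and the clusters are disjoint. For $k\in\mathcal C_j$, write
\[
w_k=t_k(u_j+\delta_k),\qquad t_k=\frac{\ip{\theta_j}{w_k}}{\ip{\theta_j}{u_j}},\qquad\text{so that}\quad\ip{\theta_j}{\delta_k}=0 .
\]
We have $|t_k-1|\le\frac{8}{3\kappa}\|w_k-u_j\|\le\frac16$, and $w_k$ is the normalization of $u_j+\delta_k$. It follows that
\begin{equation}\label{eq:delta}
\tfrac12\|w_k-u_j\|\le\|\delta_k\|\le\tfrac5\kappa\|w_k-u_j\|\le1 .
\end{equation}
Let $\alpha_j=\min(r,\dist_j(W))$. Let $\beta_j=\alpha_j$ if $|\mathcal C_j|\le1$, and $\beta_j=r$ otherwise. Then $\alpha_j\le\beta_j\le1$, and $\|\delta_k\|\lesssim\beta_j$ for $k\in\mathcal C_j$.

For $j\in S_d$, put $\bar q_{jd}=\max_{k\in\mathcal C_j}q_{jd}(\delta_k)$, with $\bar q_{jd}=0$ if the cluster is empty. We call document $d$ \emph{regular} if
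\[
\tail_d(w_k)\le\tau\ \text{ for all }k\qquad\text{and}\qquad\sum_{j\in S_d}\bar q_{jd}^{\,2}\le\sqrt\eps .
\]

\subsection{A single document}
Fix a document and drop the index $d$. We regard $g$ as a vector in $\R^S$, and $U_S$ denotes the columns of $U$ indexed by $S$. For $j\in S$, let $\tilde h_j=\sum_{k\in\mathcal C_j}t_kh_k$. Choose a convex combination $\bar\delta_j$ of the vectors $\delta_k$, $k\in\mathcal C_j$, such that
\[
\sum_{k\in\mathcal C_j}h_kw_k=\tilde h_j(u_j+\bar\delta_j),
\]
and set $\bar\delta_j=0$ if the cluster is empty. Let $\Delta$ be the matrix with columns $\bar\delta_j$, and let $\mathcal O$ be the set of column indices of $W$ outside $\bigcup_{j\in S}\mathcal C_j$. Define
\[
o=\sum_{k\in\mathcal O}h_k,\qquad R=s\|Wh-U_Sg\|,\qquad Q=\sum_{j\in S}\bar q_j,\qquad Z=\sum_{j\in S}\beta_j^2 .
\]

\begin{lemma}\label{lem:single}
Every regular document satisfies $\|g-\tilde h\|_2\lesssim Q+o+R$ and
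\[
\|h\|_1-\|g\|_1+CR+CQ\big(1+\|e\|_2+\sqrt Z\big)\ \ge\ c\Big(o+\sum_{j\in S}g_j\alpha_j^2+\|\Delta g\|\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the weights.} Put $z=g-\tilde h$ and $b=\sum_{k\in\mathcal O}h_kw_k-(Wh-U_Sg)$. Then
\begin{equation}\label{eq:linear}
(U_S+\Delta)z=\Delta g+b .
\end{equation}
Let $\Theta$ have rows $\theta_i^T$, $i\in S$. Write $\Theta U_S=\sigma I+E$ and $\Theta\Delta=M$, so that
\begin{equation}\label{eq:system}
(\sigma I+E+M)z=Mg+\Theta b .
\end{equation}
By (U1), the entries of $E$ are at most $\eps/s$ in absolute value. The matrix $M$ has zero diagonal. Since $q_{jd}$ is a seminorm, its columns satisfy $\|M_j\|_2+|\one^TM_j|\le\bar q_j$.

For $k\in\mathcal C_j$ with $j\in S$, we have $\ip{\theta_j}{w_k}>\tau$. Hence $j$ is the index omitted in $\tail_d(w_k)$, and $\sum_{i\in S\setminus j}|\ip{\theta_i}{w_k}|\le\tau$. Since $\delta_k=w_k/t_k-u_j$, this gives $\|M_j\|_1\le2\tau+\eps$. Consequently, $E+M$ has operator norm at most $2\tau+2\eps\le\kappa/2$ on $\ell_1$ and at most $\eps+\eps^{1/4}\le\kappa/2$ on $\ell_2$. The inverse of $\sigma I+E+M$ thus has norm at most $2/\kappa$ on both spaces.

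On the right side of \eqref{eq:system}, we have $\|Mg\|_2+|\one^TMg|\le Q$ because $0\le g_j\le1$. Regularity gives $\|\Theta w_k\|_1\le2+\tau$, so $\|\Theta b\|_1\le3o+2R$. Applying the inverse to the two terms separately, we obtain
\begin{equation}\label{eq:split}
z=z'+z'',\qquad\|z'\|_2\lesssim Q,\qquad\|z''\|_1\lesssim o+R .
\end{equation}
This proves the first claim. With $\widetilde Q=Q(1+\|e\|_2)$ and $|e_j|\le\eps$, it also gives
\begin{equation}\label{eq:errors}
|\ip{e}{z}|+|\one^TMz|\lesssim\widetilde Q+\eps^{1/4}(o+R).
\end{equation}
The $j$-th column sum of $E$ is $e_j+E_{jj}$. Summing the equations \eqref{eq:system} therefore shows that $|\one^Tz|\lesssim\widetilde Q+o+R$. By (U4),
\begin{equation}\label{eq:Uz}
\|U_Sz\|\lesssim\widetilde Q+o+R .
\end{equation}

\emph{Step 2: the certificate.} Let $y=\frac1K\sum_i\hat u_i+\sum_{i\in S}\theta_i$. For every $j\in S$ we have $y=\hat u_j+\sum_{i\in S\setminus j}\theta_i$. In particular, $\ip{y}{u_j}=1+e_j$ and $\|y\|_{p'}\le2s$. Therefore
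\begin{equation}\label{eq:duality}
\|h\|_1-\|g\|_1=\sum_kh_k\big(1-\ip{y}{w_k}\big)+\ip{e}{g}+\ip{y}{Wh-U_Sg},
\end{equation}
and the last term is at least $-2R$. For $k\in\mathcal O$, choose $j$ attaining the minimum in $\tail_d(w_k)$. Since $\|w_k-u_j\|>r$, inequality \eqref{eq:convex} gives
\[
1-\ip{y}{w_k}\ge\frac{p-1}{2}r^2-\tau=\tau .
\]
For $k\in\mathcal C_j$ with $j\in S$, it gives
\[
1-\ip{y}{w_k}\ge\frac{p-1}{2}\alpha_j^2-t_ke_j-t_k\sum_{i\in S\setminus j}\ip{\theta_i}{\delta_k}.
\]
Insert both bounds into \eqref{eq:duality} and put $B=\sum_{j\in S}\tilde h_j\alpha_j^2$. Using $t_k\le2$ and $\tilde h=g-z$, we find
\[
\|h\|_1-\|g\|_1\ge\tau o+\frac{p-1}{4}B+\ip{e}{z}-\one^TMg+\one^TMz-2R .
\]
For small $\eps$, the multiple of $o$ in \eqref{eq:errors} is absorbed by $\tau o/2$. Hence
\begin{equation}\label{eq:cost}
\|h\|_1-\|g\|_1+C(\widetilde Q+R)\ge c\,(o+B).
\end{equation}

\emph{Step 3: the topic errors.} By \eqref{eq:split}, $\sum_j|z_j|\beta_j\lesssim Q\sqrt Z+o+R$. Since $\alpha_j^2\le\beta_j$, we have
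\[
\sum_{j\in S}g_j\alpha_j^2\le B+\sum_j|z_j|\beta_j .
\]
By \eqref{eq:linear} and \eqref{eq:Uz},
\[
\|\Delta g\|\le\|U_Sz\|+\|\Delta z\|+\|b\|\lesssim\widetilde Q+o+R+\sum_j|z_j|\beta_j .
\]
Both quantities are thus $\lesssim o+B+R+\widetilde Q+Q\sqrt Z$. Together with \eqref{eq:cost}, this proves the lemma.
\end{proof}

\subsection{Summing over the documents}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Call $j$ simple if $|\mathcal C_j|=1$, and denote the single vector $\delta_k$ of its cluster by $\delta^{(j)}$. Put
\[
\Lambda=\sum_{j\text{ simple}}\|\delta^{(j)}\|,\qquad\Psi=\sum_j\alpha_j^2+(K'-K).
\]
Let $m_0$ be the number of empty clusters, $m_2$ the number of clusters with at least two columns, and $m$ the number of columns outside the simple clusters. Then $2m_2\le m=K'-K+m_0+m_2$ and $m_0r^2\le\sum_j\alpha_j^2$. Hence $m_0+m_2\le m\lesssim\Psi$. With \eqref{eq:delta}, this implies
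\begin{equation}\label{eq:budget}
\sum_j\beta_j^2+\sum_k\min_j\|w_k-u_j\|^2+\sum_k\|\delta_k\|^2\lesssim\Psi,\qquad
\sum_k\|\delta_k\|+\sum_j\dist_j(W)\lesssim\Lambda+\Psi,
\end{equation}
where sums involving $\delta_k$ run over the columns that belong to a cluster.

We first bound the error terms. By (G3), $\sum_d\sum_{j\in S_d}\bar q_{jd}^{\,2}\lesssim\eps n\Psi/s$. Together with (G4), this shows that the number of irregular documents is $\lesssim\sqrt\eps\,n\Psi/s$. Every document satisfies the trivial bounds
\[
\|h_d\|_1-\|g_d\|_1\ge-s,\qquad\sum_jg_{jd}\alpha_j^2+\|\Delta_dg_d\|\le2s .
\]
The irregular documents therefore contribute a total error $\lesssim\sqrt\eps\,n\Psi$. Next, Cauchy--Schwarz, (G1) and (G3) give
\begin{align*}
\sum_dQ_d\sqrt{Z_d}&\le\Big(s\sum_d\sum_{j\in S_d}\bar q_{jd}^{\,2}\Big)^{1/2}\Big(2n\sum_j\beta_j^2\Big)^{1/2}\lesssim\sqrt\eps\,n\Psi,\\
\sum_dQ_d(1+\|e_d\|_2)&\le\sum_j\sum_{k\in\mathcal C_j}\Big(\sum_{d\ni j}q_{jd}(\delta_k)^2\Big)^{1/2}\sqrt{6n}\ \lesssim\ \sqrt\eps\,n\,\frac{\Lambda+\Psi}{\sqrt s}.
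\end{align*}
Let $\mathcal E=\|H\|_1-\|G\|_1+C\sum_dR_d$, which is the left side of \eqref{eq:main}. Summing Lemma~\ref{lem:single} over the regular documents and the trivial bounds over the others, we obtain
\begin{equation}\label{eq:summed}
\mathcal E+C\sqrt\eps\,n\Big(\Psi+\frac{\Lambda}{\sqrt s}\Big)\ge c\sum_{d,j}g_{jd}\alpha_j^2+c\sum_d\|\Delta_dg_d\| .
\end{equation}

We now bound the right side from below. By (G1), its first sum is at least $\kappa n\sum_j\alpha_j^2$. For the second sum, let $\zeta\in\R^V$ have independent symmetric $p$-stable entries. Since $p>1$, they can be scaled so that $\E|\ip{\zeta}{x}|=\|x\|$ for all $x$. Apply (G2) with $t_j=\ip{\zeta}{\delta^{(j)}}$ for simple $j$ and $t_j=0$ otherwise, and take expectations over $\zeta$. This yields
\[
\sum_d\Big\|\sum_{j\text{ simple}}g_{jd}\,\delta^{(j)}\Big\|\ge\frac{\kappa n\Lambda}{\sqrt s},
\qquad\text{and hence}\qquad
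\sum_d\|\Delta_dg_d\|\ge\frac{\kappa n\Lambda}{\sqrt s}-2nm_2 .
\]
The second sum in \eqref{eq:summed} is non-negative, so we may multiply it by $\eps^{1/4}\le1$ before inserting this bound. Since $m_2\lesssim\Psi$,
\[
\frac{\mathcal E}{n}\ge c\kappa\sum_j\alpha_j^2+\big(c\kappa\eps^{1/4}-C\sqrt\eps\big)\frac{\Lambda}{\sqrt s}-C\eps^{1/4}\Psi .
\]
For small $\eps$, and with new constants, it follows that
\[
\frac{\mathcal E}{n}\ge c\Big(\sum_j\alpha_j^2+\frac{\eps^{1/4}\Lambda}{\sqrt s}\Big)-C\eps^{1/4}(K'-K).
\]
Finally, $\dist_j(W)\le2\alpha_j/r$, and $\sum_j\dist_j(W)\lesssim\Lambda+\Psi$ by \eqref{eq:budget}. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $K'=K$, $WH=UG$ and $\|H\|_1\le\|G\|_1$. By \eqref{eq:main}, every $u_j$ is a column of $W$, so $W=U$ after a permutation. Then $t_k=1$ and $\delta_k=0$ for all $k$, and (G4) shows that all documents are regular. Since $Q_d=R_d=0$, Lemma~\ref{lem:single} gives $\|h_d\|_1-\|g_d\|_1\ge c\,o_d$. Summing over $d$ shows that every $o_d$ vanishes. The first claim of Lemma~\ref{lem:single} then gives $H=G$.
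\end{proof}

\section{Incoherent topics}\label{app:topics}

In this section, we prove Lemma~\ref{lem:topics}. Write $L=\log K$. Implicit constants may depend on $\rho$ in part (i), and on $p$ and the distribution of the entries in part (ii).

\begin{proof}[Proof of Lemma~\ref{lem:topics}(i)]
For $p=2$ we have $\hat u_j=u_j$. The bounds $\|\theta_j\|\le\chi\sqrt K$ and $\|\theta_1-\theta_2\|^2\ge2(1-\rho-\chi)$ show that $K^{-1/2}\lesssim\chi$. Centering the Gram matrix then gives
\[
\ip{\theta_i}{u_j}=(1-\rho)1_{i=j}+O(\chi),\qquad\ip{\theta_i}{\theta_j}=(1-\rho)1_{i=j}+O(\chi).
\]
The first estimate proves (U1), and the spectral bound proves (U2). Suppose that $\ell$ indices satisfy $|\ip{\theta_i}{z}|>\eps\|z\|/L$. Gershgorin's theorem for their Gram matrix gives $\ell\eps^2/L^2\le1+O(\ell\chi)$. Hence $\ell\le2L^2/\eps^2$, which implies (U3) because $sL^3/\sqrt K$ is sufficiently small. Finally, $\|Ut\|^2\le(1+s\chi)\|t\|_2^2+(\one^Tt)^2$ for $s$-sparse $t$, which proves (U4).
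\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:topics}(ii)]
Let $a_1,\dots,a_K$ be the columns before normalization. With probability $1-o(1)$, all $VK\le K^2$ entries are at most $CL$. We condition on this event. The entries remain independent copies of a random variable $\xi\in[0,CL]$, whose moments converge to those of the original distribution. Put $\eta=L^3/\sqrt V$. By \eqref{eq:range}, $s\eta\le L^{-2p'-1}$.

Let $\nu_j=V^{-1/p}\|a_j\|$ and $\nu=(\E\xi^p)^{1/p}$. With entrywise powers, define
\[
x_j=V^{-1/2}a_j/\nu_j,\qquad\hat x_j=V^{-1/2}(a_j/\nu_j)^{p-1},
\]
so that $u_j=V^{1/2-1/p}x_j$ and $\hat u_j=V^{1/2-1/p'}\hat x_j$. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. All $j$ satisfy $\nu_j=\nu(1+O(\eta))$, and each of the matrices
\[
(\ip{x_i}{x_j})_{ij},\qquad(\ip{\hat x_i}{x_j})_{ij},\qquad(\ip{\hat x_i}{\hat x_j})_{ij}
\]
is entrywise within $O(\eta)$ of a matrix $c_1I+c_2\one\one^T$ with bounded coefficients.

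\paragraph{Condition (U1).}
The second matrix equals $(\ip{\hat u_i}{u_j})_{ij}$. Its diagonal entries are one, and its other entries are $\rho+O(\eta)$ with $\rho=\E\xi\;\E\xi^{p-1}/\E\xi^p$. By Jensen's inequality, which is strict for the non-constant original distribution, $\rho$ is bounded away from one. Centering gives $\ip{\theta_i}{u_j}=(1-\rho)1_{i=j}+O(\eta)$, and $s\eta\to0$.

\paragraph{Condition (U2).}
The matrix with entries $a_{vj}^{p-1}-\E\xi^{p-1}$ has independent centered entries bounded by $CL$. Its spectral norm is therefore $\lesssim L(\sqrt V+\sqrt K)\lesssim L\sqrt K$ with probability $1-o(1)$ \cite[Theorem 4.4.5]{vershynin2018}. Since $\nu_j=\nu(1+O(\eta))$, the matrix $(\hat x_1,\dots,\hat x_K)$ is within $O(\eta\sqrt K)$ in spectral norm of a matrix with identical columns. Centering is an orthogonal projection that removes the latter matrix. Using $\|z\|_2\le\|z\|$, we get
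\[
\frac1K\sum_i\ip{\theta_i}{z}^2\lesssim V^{1-2/p'}\eta^2\|z\|^2=L^6V^{-2/p'}\|z\|^2,
\]
and (U2) follows from \eqref{eq:range}.

\paragraph{Condition (U3).}
Let $y$ be a signed sum of $\ell\le1/\eta$ distinct vectors $\theta_i$. After centering, the third Gram matrix has off-diagonal entries $O(\eta)$. Thus $\|y\|_2\lesssim\sqrt\ell\,V^{1/2-1/p'}$. We also have $\|y\|_\infty\lesssim\ell LV^{-1/p'}$, and so
\[
\|y\|_{p'}\le\|y\|_2^{2/p'}\|y\|_\infty^{1-2/p'}\lesssim L\,\ell^{1/p}.
\]
If these $\ell$ indices all satisfy $|\ip{\theta_i}{z}|>\eps\|z\|/L$, choosing the signs accordingly gives $\ell\eps/L\lesssim L\ell^{1/p}$, that is, $\ell\lesssim(L^2/\eps)^{p'}$. For large $V$, this bound is smaller than $\lfloor1/\eta\rfloor$, so it applies to the total number of such indices. It is also smaller than $\eps\sqrt K/(sL)$, which is at least $\eps L^{2p'+3}$.

\paragraph{Condition (U4).}
For $s$-sparse $t$, H\"older's inequality and the first Gram matrix give
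\[
\|Ut\|^2\le\Big\|\sum_jt_jx_j\Big\|_2^2\lesssim(1+s\eta)\|t\|_2^2+(\one^Tt)^2 .
\]
This proves (U4) for sufficiently small $\kappa$.
\end{proof}

\end{document}
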